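# Posterior convergence of ε-NGG mixtures, uniformly in the data: the sharp worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-NGG process is built from the jumps of a generalized gamma measure that exceed ε. It is known to converge in distribution to the normalized generalized gamma (NGG) process as ε → 0. We extend this convergence to the posterior, uniformly over all likelihoods and all datasets of size at most $n$, and find its exact order. For fixed NGG parameters, the error is at most a constant times $n^{1/\sigma}\varepsilon^{1-\sigma}+n^{\sigma/(1+\sigma)}\varepsilon^{\sigma}$ if $0<\sigma<1$, and a constant times $n/\log(1/\varepsilon)$ if $\sigma=0$. For large $n$ and small ε these orders, capped at one, are attained by widely spread data in the conjugate diagonal Gaussian mixture of dimension at least two. Hence convergence is uniform exactly when the expected number of jumps grows faster than $n^{1/(1-\sigma)}$. The same threshold holds for every Lévy density that is asymptotic at zero to a σ-stable one, $0<\sigma<1$. For these densities we also compute the limit of the worst error over all likelihoods in the critical window.

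**Keywords:** Bayesian nonparametric mixtures, normalized generalized gamma process, a priori truncation, posterior approximation, random partitions.

## 1 Introduction

The goal of this work is to determine how small the threshold of an ε-NGG process must be for its posterior to approximate the NGG posterior, whatever data are observed. The process was introduced by Argiento, Bianchini and Guglielmi (2016a) as a finite dimensional prior that admits a blocked Gibbs sampler. Their main result (Proposition 3) gives convergence in distribution to the NGG process as ε → 0. It rests on pointwise convergence of the exchangeable partition probability function (eppf). Argiento et al. (2016b) extended both statements to general homogeneous normalized random measures. These statements concern the prior and carry no rate.

Most quantitative results on truncation compare the marginal laws of the data under the two priors. This approach goes back to Ishwaran and James (2001). Campbell et al. (2019) developed it for general series representations, and Nguyen et al. (2020) for independent finite approximations. Such bounds control the posterior on average over data generated by the model, as in Ishwaran and James (2002). The mean mass removed by the ε-truncation has order $\varepsilon^{1-\sigma}$, so this reasoning suggests making $n\varepsilon^{1-\sigma}$ small. It gives no guarantee for a dataset that is unlikely under the prior.

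Fewer results address the posterior directly. Li and Campbell (2021) give a data-dependent total variation bound, to be estimated from the truncated posterior, with a focus on network models. Ascolani (2026) shows that $O(\log n)$ stick-breaking terms reproduce the posterior clustering of a Dirichlet process mixture when the data come from a well-specified finite location mixture. Franzolini and Gaffi (2026) bound the cost of Dirichlet process slice samplers uniformly over partitions. We know of no earlier bound for the ε-NGG posterior that is uniform in the data.

In this work we prove such a bound for $0\le\sigma<1$ (Proposition 2). It covers the latent variables, the mixing measure and the density estimate together. We then show that its order is optimal, for large $n$ and small ε, in the multivariate Gaussian model that Argiento et al. (2016a) fit to the Yeast data (Proposition 4). For $\sigma>0$, uniform convergence therefore requires $n^{1/\sigma}\varepsilon^{1-\sigma}\to0$, and $n\varepsilon^{1-\sigma}\to0$ is not enough. This threshold is shared by all Lévy densities that behave at zero like a σ-stable one. For them, the worst error over all likelihoods tends to an explicit hyperbolic tangent (Proposition 3).

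Section 2 fixes the notation and recalls the known facts we use. Section 3 proves the upper bound, and Section 4 studies the critical window. Section 5 proves the lower bound for Gaussian mixtures, using a construction given in the Appendix. Section 6 discusses the scope of the results.

## 2 Homogeneous normalized random measures and their truncation

Let $P_0$ be a non-atomic probability on a Borel subset $\Theta$ of a Euclidean space. Let $\rho$ be a Lévy density with $\int\min(1,s)\rho(s)ds<\infty$ and $\int\rho(s)ds=\infty$. Let $\mu$ be the completely random measure with intensity $\rho(s)ds\,P_0(d\tau)$, and put $T=\mu(\Theta)$ and $P=\mu/T$.

Take $\varepsilon\in(0,1)$ with $\Lambda_\varepsilon:=\int_\varepsilon^\infty\rho(s)ds>0$. The truncated process is
$$P_\varepsilon=\frac{\mu_\varepsilon}{T_\varepsilon},\qquad \mu_\varepsilon=\sum_{j=0}^{N_\varepsilon}J_j\delta_{\tau_j},\qquad T_\varepsilon=\mu_\varepsilon(\Theta).$$
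Here $N_\varepsilon$ is Poisson with mean $\Lambda_\varepsilon$, the $J_j$ have density $\rho\,\mathbb I_{(\varepsilon,\infty)}/\Lambda_\varepsilon$, the $\tau_j$ have law $P_0$, and all are independent.

The NGG and ε-NGG processes correspond to
$$\rho(s)=\frac{\kappa}{\Gamma(1-\sigma)}s^{-1-\sigma}e^{-s},\qquad 0\le\sigma<1,\quad\kappa>0.\tag{1}$$
A factor $e^{-\omega s}$ with $\omega>0$ reduces to this case on replacing $(\varepsilon,\kappa)$ by $(\omega\varepsilon,\kappa\omega^\sigma)$. The case $\sigma=0$ is the Dirichlet process. Several results need only
$$\lim_{s\to0}s^{1+\sigma}\rho(s)=\frac{\kappa}{\Gamma(1-\sigma)}\qquad\text{for some }0<\sigma<1,\ \kappa>0.\tag{2}$$

Constants $c,C>0$ may change from line to line. They depend only on $\rho$ and, in Section 5, on the hyperparameters of $P_0$. We write $\Gamma_q$ for a gamma$(q,1)$ variable and set
$$\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)ds,\quad \chi_l(u)=\int_0^\infty s^le^{-us}\rho(s)ds,\quad \Lambda_{\varepsilon,u}=\int_\varepsilon^\infty e^{-us}\rho(s)ds,$$
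$$D(u)=\int_0^\varepsilon(1-e^{-us})\rho(s)ds,\quad F_l(u)=\frac{1}{\chi_l(u)}\int_0^\varepsilon s^le^{-us}\rho(s)ds,\quad M_\varepsilon=\int_0^\varepsilon s\rho(s)ds.$$

A sample $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ from either process induces a partition $\pi$ of $\{1,\dots,n\}$, with $k$ blocks of sizes $n_1,\dots,n_k$. Let $U=\Gamma_n/T$ in the exact model and $U=\Gamma_n/T_\varepsilon$ in the truncated one, with $\Gamma_n$ independent of everything else. We use two known facts. They are due to James et al. (2009) for $P$, and to Argiento et al. (2016a,b, Propositions 1 and 4) for $P_\varepsilon$.

**(F1)** In both models, given $(\pi,U)$, the distinct values in $\boldsymbol\theta$ are iid from $P_0$. The joint density of $(\pi,U)$ in the exact model is
$$f_0(u;\pi)=\frac{u^{n-1}}{\Gamma(n)}e^{-\psi(u)}\prod_{j=1}^k\chi_{n_j}(u).$$
In the truncated model it is $r(u)f_0(u;\pi)$, where
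$$r(u)=\frac{k+\Lambda_{\varepsilon,u}}{\Lambda_\varepsilon}\,e^{D(u)}\prod_{j=1}^k\bigl(1-F_{n_j}(u)\bigr).\tag{3}$$

**(F2)** Given $\boldsymbol\theta$ and $U=u$, the measure $\mu$ is the sum of two independent parts. The *allocated* jumps sit at the distinct values and are independent, with densities proportional to $s^{n_j}e^{-us}\rho(s)$. The *non-allocated* jumps form a completely random measure with intensity $e^{-us}\rho(s)ds\,P_0(d\tau)$. The same description holds for $\mu_\varepsilon$ with $\rho$ restricted to $(\varepsilon,\infty)$, except that one more independent non-allocated jump is added with probability $\Lambda_{\varepsilon,u}/(k+\Lambda_{\varepsilon,u})$. Its density is $e^{-us}\rho(s)\mathbb I_{(\varepsilon,\infty)}(s)/\Lambda_{\varepsilon,u}$.

Let $p_0$ and $p_\varepsilon$ be the two eppfs. We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for conditioning on $\pi$ in the *exact* model. Then
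$$R(\pi):=p_\varepsilon(\pi)/p_0(\pi)=\mathbb E_\pi r(U)\in(0,\infty)$$
is the density of the truncated law of $\boldsymbol\theta$ with respect to the exact law.

A *likelihood* is a measurable $\ell:\Theta^n\to[0,\infty)$ with $0<\mathbb E\ell(\boldsymbol\theta)<\infty$. A mixture with kernel $\mathcal K$ and data $x_1,\dots,x_n$ has $\ell(\boldsymbol\theta)=\prod_i\mathcal K(x_i;\theta_i)$. The quantity we study is
$$\Delta_n(\varepsilon)=\sup_{\ell,\Phi}\left|\frac{\mathbb E_\varepsilon[\ell(\boldsymbol\theta)\Phi(\boldsymbol\theta,P_\varepsilon)]}{\mathbb E_\varepsilon\ell(\boldsymbol\theta)}-\frac{\mathbb E_0[\ell(\boldsymbol\theta)\Phi(\boldsymbol\theta,P)]}{\mathbb E_0\ell(\boldsymbol\theta)}\right|.\tag{4}$$
The subscripts $\varepsilon$ and $0$ indicate the truncated and exact models. The supremum is over all likelihoods and all measurable $\Phi$ with values in $[0,1]$ such that
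$$|\Phi(\boldsymbol\theta,Q)-\Phi(\boldsymbol\theta,Q')|\le\|Q-Q'\|:=\sup_B|Q(B)-Q'(B)|.$$

Thus $\Delta_n(\varepsilon)$ bounds the total variation error in the posterior of $\boldsymbol\theta$ and in the predictive law of a new observation. It also controls the posterior Laplace functionals of the mixing measure. It is non-decreasing in $n$, because $\ell$ and $\Phi$ may ignore coordinates.

## 3 Posterior convergence of ε-NGG processes

For $\sigma>0$ put
$$a=n^{1/\sigma}\varepsilon^{1-\sigma},\qquad \nu=n^{\sigma/(1+\sigma)},\qquad b=\nu\varepsilon^\sigma,$$
and note that $b\le n\varepsilon^\sigma=a^\sigma\varepsilon^{\sigma^2}$. The rate will be
$$\delta_n(\varepsilon)=\begin{cases}a+b,&0<\sigma<1,\\ n/\log(1/\varepsilon),&\sigma=0.\end{cases}$$
If $a$ or $\delta_n(\varepsilon)$ is small, then so is ε.

Under (2), direct integration gives, as $\varepsilon\to0$ and $u\to\infty$,
$$\Lambda_\varepsilon\asymp\varepsilon^{-\sigma},\quad M_\varepsilon\sim\frac{\kappa\varepsilon^{1-\sigma}}{\Gamma(2-\sigma)},\quad\psi(u)\sim\frac\kappa\sigma u^\sigma,\quad\chi_l(u)\sim\kappa\frac{\Gamma(l-\sigma)}{\Gamma(1-\sigma)}u^{\sigma-l}.\tag{5}$$
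The laws proportional to $s^le^{-us}\rho(s)$ increase stochastically with $l$, so $F_l$ decreases with $l$. By (5), for small ε and all $u>0$,
$$F_1(u)\le C\bigl((1+u)\varepsilon\bigr)^{1-\sigma},\qquad F_2(u)\le C\bigl((1+u)\varepsilon\bigr)^{2-\sigma}.\tag{6}$$
We also use the elementary bound $\Gamma(l-\sigma)\ge c^l\,l!$.

The first lemma shows that no partition pushes $U$ beyond the order $n^{1/\sigma}$.

**Lemma 1.** *Assume (2). For every $n$, every $\pi$ and every $v\ge Cn^{1/\sigma}$,*
$$\mathbb P_\pi(U>v)\le e^{-cv^\sigma}.$$
*If also $v\le1/\varepsilon$, then $\mathbb E_\pi[r(U);U>v]\le e^{-cv^\sigma}$. In particular, $\mathbb E_\pi(1+U)^q\le C_qn^{q/\sigma}$ for each $q>0$.*

*Proof.* Choose $s_*\le1$ such that $\rho(s)\ge cs^{-1-\sigma}$ on $(0,s_*]$, and let $u_0=2n^{1/\sigma}/s_*$. For $l\le n$ and $u\ge u_0$, Markov's inequality gives $\mathbb P(\Gamma_{l-\sigma}\le us_*)\ge1/2$. Hence $\chi_l(u)\ge c^l\,l!\,u^{\sigma-l}$.

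On $[u_0,2u_0]$ we have $u^{k\sigma}\ge k!$ and $\psi(u)\le Cn$. Integrating $f_0$ over this interval yields
$$p_0(\pi)\ge e^{-Cn}\,\frac{k!\prod_jn_j!}{n!}.$$
At least $n!/(k!\prod_jn_j!)$ partitions have the same block sizes as $\pi$. Together they have exact probability at least $e^{-Cn}$.

Both $f_0$ and $r$ depend on $\pi$ only through the block sizes. The two quantities in the statement are therefore at most $e^{Cn}\mathbb P(\Gamma_n>vT)$ and $e^{Cn}\mathbb P(\Gamma_n>vT_\varepsilon)$, respectively. Keeping only the jumps above $1/v$,
$$\mathbb P(\Gamma_n>vT)\le2^n\,\mathbb Ee^{-vT/2}\le2^n\exp\{-(1-e^{-1/2})\Lambda_{1/v}\}.$$
The same bound holds for $T_\varepsilon$ if $\varepsilon\le1/v$. Since $\Lambda_{1/v}\ge cv^\sigma$, the factor $2^ne^{Cn}$ is absorbed once $v^\sigma/n$ is large enough. □

Next we expand $r$. Put
$$r_1(u)=1+\frac{k-\psi(u)}{\Lambda_\varepsilon},\qquad H(u)=\sum_{j=1}^kF_{n_j}(u).$$
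Since $\Lambda_{\varepsilon,u}=\Lambda_\varepsilon-\psi(u)+D(u)$, formula (3) reads
$$r=\Bigl(r_1+\frac D{\Lambda_\varepsilon}\Bigr)e^D\prod_j(1-F_{n_j}),\qquad\text{with}\quad 0\le1-\prod_j(1-F_{n_j})\le H.\tag{7}$$
Inside expectations, these functions are evaluated at $U$.

**Lemma 2.** *Let $c_0>0$ be small enough, and consider either of two cases:*

*(i) Condition (2) holds and $a\le c_0$. Set $v=\varepsilon^{\sigma-1}$ and $\zeta=a$.*

*(ii) Formula (1) holds with $\sigma=0$, and $\delta_n(\varepsilon)\le c_0$. Set $v=\varepsilon^{-1/4}$ and $\zeta=\varepsilon^c$.*

*Then, for every $\pi$, we have $|r_1(u)|\le2$ and $\Lambda_{\varepsilon,u}\ge\Lambda_\varepsilon/2$ for $u\le v$, and*
$$\mathbb E_\pi|r-r_1|+\mathbb E_\pi[|r_1|;U>v]+\mathbb E_\pi[H+M_\varepsilon(1+U);U\le v]\le C\zeta.\tag{8}$$
*In case (i), if $\pi$ has no singletons, then*
$$R(\pi)=\mathbb E_\pi r_1+M_\varepsilon\mathbb E_\pi U+O(a^2+a\varepsilon^{\sigma^2}).\tag{9}$$

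*Proof.* (i) Here $v=n^{1/\sigma}/a$, so Lemma 1 applies, with $e^{-cv^\sigma}\le Ca^4$. Its moment bounds give $\mathbb E_\pi r_1^2\le C$ and $\mathbb E_\pi[M_\varepsilon^2(1+U)^2]\le Ca^2$. Using Cauchy–Schwarz for the last two terms,
$$\mathbb E_\pi[r+|r_1|+M_\varepsilon U;U>v]\le Ca^2.$$

For $u\le v$ we have $(k+\psi(u))/\Lambda_\varepsilon\le Cv^\sigma\varepsilon^\sigma=C\varepsilon^{\sigma^2}$, which gives the two pointwise bounds. Moreover $M_\varepsilon u\le C$ and $0\le M_\varepsilon u-D(u)\le\varepsilon M_\varepsilon u^2\le\varepsilon^\sigma M_\varepsilon u$. Hence (7) yields
$$r=r_1+M_\varepsilon u+O\bigl((M_\varepsilon u)^2+\varepsilon^{\sigma^2}M_\varepsilon u+H\bigr),\qquad u\le v.$$
By (6) and Lemma 1, $\mathbb E_\pi H\le Cn\cdot n^{(1-\sigma)/\sigma}\varepsilon^{1-\sigma}=Ca$. Without singletons, $\mathbb E_\pi H\le Cn^{2/\sigma}\varepsilon^{2-\sigma}\le Ca^2$. This proves (8) and (9).

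(ii) Now $\psi(u)=\kappa\log(1+u)$, $\Lambda_\varepsilon\sim\kappa\log(1/\varepsilon)$ and $M_\varepsilon\le\kappa\varepsilon$. For $u\le v$ both $k$ and $\psi(u)$ are at most $\Lambda_\varepsilon/2$, which gives the pointwise bounds. On the same range $H\le n(1+u)\varepsilon$, and (7) gives $|r-r_1|\le C(D+H)\le Cn\varepsilon^{3/4}$.

For every $u>0$ we have $D(u)\le\kappa+\kappa\log(1+u\varepsilon)$ and
$$1-F_{n_1}(u)\le\mathbb P(\Gamma_n>u\varepsilon)\le Cn^\kappa(1+u\varepsilon)^{-\kappa}.$$
Thus $r\le Cn^\kappa$ everywhere. By (F1), under every $\mathbb P_\pi$ the variable $U$ is distributed as a ratio $\Gamma_n/\Gamma_\kappa$ of independent gammas. So $\mathbb E_\pi(1+U)^{\kappa/2}\le Cn^{\kappa/2}$. Since $|r_1(u)|\le C(1+u)^{\kappa/4}$, we get
$$\mathbb E_\pi[r+|r_1|;U>v]\le Cn^{2\kappa}v^{-\kappa/4}.$$
As $n\le\log(1/\varepsilon)$, (8) follows. □

The term $r_1-1$ is caused by the extra jump $J_0$. Its mean is smaller than a bound on its absolute value would suggest, as the next lemma shows.

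**Lemma 3.** *Assume (1) with $\sigma>0$, and let $Z=\kappa U^\sigma/\sigma$. Under every $\mathbb P_\pi$,*
$$\Gamma_k\le_{st}Z\le_{st}C\nu+\Gamma_{k+C\nu}.\tag{10}$$
*Consequently $|k-\mathbb E_\pi\psi(U)|\le C\nu$ and $\operatorname{Var}_\pi\psi(U)\le Cn$. For $n\ge2$,*
$$k-\mathbb E_\pi\psi(U)=\frac{\kappa-(n-1)\mathbb E_\pi U^{-1}}{\sigma}.\tag{11}$$

*Proof.* Here $\psi(u)=\kappa((1+u)^\sigma-1)/\sigma$. The density of $U$ is proportional to $g(u)=u^{n-1}(1+u)^{k\sigma-n}e^{-\psi(u)}$, hence to $u^{k\sigma-1}e^{-\kappa u^\sigma/\sigma}h(u)$, where
$$h(u)=\Bigl(\frac u{1+u}\Bigr)^{n-k\sigma}\exp\Bigl\{-\frac\kappa\sigma\bigl((1+u)^\sigma-u^\sigma\bigr)\Bigr\}.$$
The function $h$ is increasing, which gives the lower bound in (10).

For $u\ge n^{1/(1+\sigma)}$ we have $u(\log h)'(u)\le n/u+\kappa u^{\sigma-1}\le\nu+\kappa$. Put $z_0=\kappa\nu/\sigma$ and $k'=k+(\nu+\kappa)/\sigma$. On $(z_0,\infty)$, the ratio of the density of $Z$ to that of $\Gamma_{k'}$ is then non-increasing. Therefore
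$$Z\le_{st}(Z\mid Z>z_0)\le_{st}(\Gamma_{k'}\mid\Gamma_{k'}>z_0)\le_{st}z_0+\Gamma_{k'}.$$
The last step holds because a gamma law with shape at least one has non-decreasing hazard rate.

From (10), $|\mathbb E_\pi Z-k|\le C\nu$ and $\mathbb E_\pi(Z-k)^2\le C(k+\nu^2)\le Cn$. The two consequences follow because $|\psi(U)-Z|\le\kappa/\sigma$. Finally, (11) is obtained by integrating
$$\bigl((1+u)g(u)\bigr)'=g(u)\Bigl(\frac{n-1}u+k\sigma-\sigma\psi(u)-\kappa\Bigr)$$
over $(0,\infty)$. □

We can now replace pointwise convergence of the eppf by a uniform relative bound.

**Proposition 1.** *Assume (1). If $\delta_n(\varepsilon)\le c_0$, then*
$$\max_\pi\left|\frac{p_\varepsilon(\pi)}{p_0(\pi)}-1\right|\le C\delta_n(\varepsilon).$$

*Proof.* By (8), it is enough to show that
$$|\mathbb E_\pi r_1-1|\le C\delta_n(\varepsilon).\tag{12}$$
For $\sigma>0$, Lemma 3 bounds the left side by $C\nu/\Lambda_\varepsilon\le Cb$. For $\sigma=0$ we have $\mathbb E_\pi\psi(U)=\sum_{i=0}^{n-1}\kappa/(\kappa+i)\le n$, so the left side is at most $n/\Lambda_\varepsilon$. □

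The following is the upper half of our main result.

**Proposition 2.** *For the ε-NGG process (1), with $0\le\sigma<1$, there is $C=C(\sigma,\kappa)$ such that*
$$\Delta_n(\varepsilon)\le C\,\delta_n(\varepsilon)\qquad\text{for all }n\ge1,\ 0<\varepsilon<1.$$

*Proof.* By monotonicity in $n$ we may assume $n(1-\sigma)\ge2$. Since $\Delta_n\le1$, we may also assume $\delta:=\delta_n(\varepsilon)\le c_0$. Fix $\Phi$ and $\boldsymbol\theta$, with partition $\pi$. Let $\varphi_\varepsilon(u)$ and $\varphi_0(u)$ be the expectations of $\Phi$ given $\boldsymbol\theta$ and $U=u$ in the two models.

*Step 1: a coupling.* By (F2), we can build $\mu_\varepsilon$ from $\mu$ by three operations:

- Redraw each allocated jump that is at most ε from its law conditioned to exceed ε.
- Delete the non-allocated jumps that are at most ε. Call their sum $T'$.
- Add the extra jump $J'$, which we set to zero when it is absent.

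Given $U=u$, the probability of any redraw is at most $H(u)$, and
$$\mathbb ET'\le M_\varepsilon,\qquad\mathbb EJ'\le\frac{\chi_1(u)}{\Lambda_{\varepsilon,u}},\qquad\|P_\varepsilon-P\|\le\frac{|\mu_\varepsilon-\mu|(\Theta)}T.\tag{13}$$
This much holds for any $\rho$.

Under (1), $\chi_1(u)=\kappa(1+u)^{\sigma-1}$. The allocated mass $T^{(a)}\le T$ is gamma with shape $n-k\sigma$ and rate $1+u$, and is independent of $(T',J')$. So $\mathbb E[1/T^{(a)}]\le C(1+u)/n$, and for $u\le v$,
$$|\varphi_\varepsilon(u)-\varphi_0(u)|\le H(u)+CM_\varepsilon(1+u)+\frac{C(1+u)^\sigma}{n\Lambda_\varepsilon}.$$
Together with (8) and $\mathbb E_\pi(1+U)^\sigma\le Cn$, this gives
$$\mathbb E_\pi|r\varphi_\varepsilon-r_1\varphi_0|\le C(\zeta+1/\Lambda_\varepsilon)\le C\delta.\tag{14}$$

*Step 2: removing $r_1$.* Multiply the conditional measure $\mu$ by $1+u$, which leaves $P$ unchanged. The allocated jumps become gamma$(n_j-\sigma,1)$, and the non-allocated Lévy density becomes $(1+u)^\sigma\rho(s)$.

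If $\sigma=0$, it follows that $\varphi_0$ is constant. If $\sigma>0$, passing from $u$ to $u'>u$ adds an independent measure of mean mass $\sigma(\psi(u')-\psi(u))$. Hence
$$|\varphi_0(u')-\varphi_0(u)|\le\frac Cn|\psi(u')-\psi(u)|,$$
and Lemma 3 gives $|\operatorname{Cov}_\pi(\psi,\varphi_0)|\le Cn^{-1}\operatorname{Var}_\pi\psi\le C$. In both cases, by (12),
$$|\mathbb E_\pi[(r_1-1)\varphi_0]|\le|\mathbb E_\pi r_1-1|+\frac{|\operatorname{Cov}_\pi(\psi,\varphi_0)|}{\Lambda_\varepsilon}\le C\delta.\tag{15}$$

*Step 3: inserting the likelihood.* By (F1), $\mathbb E_\pi[r\varphi_\varepsilon]=R(\pi)\mathbb E_\varepsilon[\Phi\mid\boldsymbol\theta]$. So (14) and (15) give
$$\bigl|R(\pi)\mathbb E_\varepsilon[\Phi\mid\boldsymbol\theta]-\mathbb E_0[\Phi\mid\boldsymbol\theta]\bigr|\le C\delta.$$
Multiplying by $\ell(\boldsymbol\theta)$ and integrating under the exact law,
$$|\mathbb E_\varepsilon[\ell\Phi]-\mathbb E_0[\ell\Phi]|\le C\delta\,\mathbb E_0\ell.$$
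Applying this to $\Phi$ and to the constant 1 bounds the difference in (4) by $2C\delta$. □

The choice $\ell\equiv1$ recovers the convergence $P_\varepsilon\to P$ in distribution. The last display also shows that, when $\delta_n(\varepsilon)$ is small, every marginal likelihood is approximated with relative error $O(\delta_n(\varepsilon))$.

## 4 The critical window

In this section $\rho$ is any Lévy density satisfying (2). We first locate $U$.

**Lemma 4.** *Assume (2). If $n\to\infty$ and $k/n\to x\in[0,1]$, then*
$$U/n^{1/\sigma}\to w_x:=(\sigma x/\kappa)^{1/\sigma}\quad\text{in }\mathbb P_\pi\text{-probability}.$$

*Proof.* Put $h_l(u)=u^l\chi_l(u)\Gamma(1-\sigma)/(\kappa\Gamma(l-\sigma))$. Given $\eta>0$, choose $s_1$ such that, on $(0,s_1]$, $s^{1+\sigma}\rho(s)$ is within a factor $1\pm\eta$ of its limit. The range $s\le s_1$ contributes $(1\pm\eta)u^\sigma\mathbb P(\Gamma_{l-\sigma}\le us_1)$ to $h_l(u)$. Since $(us)^le^{-us}\le2^l\,l!\,e^{-us/2}$, the range $s>s_1$ contributes at most $C^le^{-us_1/2}\Lambda_{s_1}$. Hence $h_l(u)/u^\sigma\to1$ uniformly in $l\le n$ as $u/n\to\infty$.

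Write $u=wn^{1/\sigma}$. The law of $U/n^{1/\sigma}$ is proportional to
$$e^{-\psi(u)}\prod_{j=1}^k\frac{h_{n_j}(u)}n\,\frac{dw}w=\exp\Bigl\{n\Bigl(\sigma x\log w-\frac\kappa\sigma w^\sigma+o(1)\Bigr)\Bigr\}\frac{dw}w,\tag{16}$$
where the $o(1)$ is uniform on compact subsets of $(0,\infty)$. Large $w$ is excluded by Lemma 1. If $x=0$, the limiting exponent is strictly decreasing, and the claim follows.

If $x>0$, the limiting exponent has its unique maximum at $w_x$, and it remains to exclude small $w$. We have
$$u^l\chi_l(u)\le l!\,\psi(u),\qquad\int_0^{u'}u^{l-1}\chi_l(u)du=\Gamma(l)\int\mathbb P(\Gamma_l\le u's)\rho(s)ds\le\Gamma(l)\psi(u').$$
Apply the second bound to one block and the first to the others. For large $n$, the left side of (16) then gives $(0,\eta]$ mass at most
$$C^n\bigl(\psi(\eta n^{1/\sigma})/n\bigr)^k\le C^n(C\eta^\sigma)^k.$$
Its total mass is at least $e^{-Cn}$. For small $\eta$ the ratio tends to zero. □

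**Proposition 3.** *Assume (2). If $\varepsilon\to0$ and $n^{1/\sigma}\varepsilon^{1-\sigma}\to t\in[0,\infty]$, then*
$$\Delta_n(\varepsilon)\to\tanh\frac{c_*t}4,\qquad c_*=\Bigl(\frac\sigma\kappa\Bigr)^{(1-\sigma)/\sigma}\,\frac{1-\sigma+\sigma2^{-1/\sigma}}{\Gamma(2-\sigma)}.$$

*Proof.* By monotonicity in $n$, it suffices to treat $0<t<\infty$. Then $n\to\infty$, $n\varepsilon^\sigma\to0$ and $n^{1/\sigma}\varepsilon\to0$.

*Step 1: the eppf ratio.* Take partitions with $k/n\to x$ whose number of singletons, divided by $n$, tends to $y$. Lemma 4, (5) and (6) give, in probability,
$$\frac{k+\Lambda_{\varepsilon,U}}{\Lambda_\varepsilon}\to1,\quad D(U)\to\frac{t\kappa w_x}{\Gamma(2-\sigma)},\quad nF_1(U)\to\frac{t\,w_x^{1-\sigma}}{\Gamma(2-\sigma)},\quad nF_2(U)\to0.$$
The function $r$ is bounded on $\{U\le Cn^{1/\sigma}\}$, and Lemma 1 controls the complement. Thus
$$\mathbb E_\pi\bigl|r-e^{t\xi(x,y)}\bigr|\to0,\qquad\xi(x,y)=\frac{w_x^{1-\sigma}(\sigma x-y)}{\Gamma(2-\sigma)}.\tag{17}$$

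The possible limits satisfy $(2x-1)^+\le y\le x\le1$. On this set, $x^{(1-\sigma)/\sigma}(\sigma x-y)$ has minimum $-(1-\sigma)$, attained at $(1,1)$. Along $y=(2x-1)^+$ it increases up to $x=1/2$ and then decreases, so its maximum is $\sigma2^{-1/\sigma}$. The two extremes are realized by the partition into singletons and by a partition into pairs, with one triple if $n$ is odd. Let $R_+$ and $R_-$ be the largest and smallest values of $R$. Arguing along subsequences,
$$\log(R_+/R_-)\to c_*t,$$
and $R_\pm$ stay bounded away from zero and infinity.

*Step 2: the mixing measure.* Use the coupling (13), with $U$ drawn from $\mathbb P_\pi$. With probability tending to one, no jump of a non-singleton block is redrawn, and no jump at all is redrawn on $\{U<1\}$. Given $U\ge1$, the sum of the redrawn singleton jumps, multiplied by $U$, has mean at most
$$\frac{nF_1(U)\,U\chi_2(U)}{\chi_1(U)(1-F_1(U))}=O_P(1).$$
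Given $U$, the variable $U(T'+J')$ has mean at most $UM_\varepsilon+\psi(U)/\Lambda_{\varepsilon,U}=O_P(1)$. Hence $U|\mu_\varepsilon-\mu|(\Theta)=O_P(1)$, whereas $UT=\Gamma_n\to\infty$. It follows that $\|P_\varepsilon-P\|\to0$ in probability. Combining this with (17), again along subsequences,
$$\sup_{\boldsymbol\theta,\Phi}\bigl|\mathbb E_\varepsilon[\Phi\mid\boldsymbol\theta]-\mathbb E_0[\Phi\mid\boldsymbol\theta]\bigr|\to0.$$

*Step 3: the worst likelihood.* Up to $o(1)$, $\Delta_n(\varepsilon)$ is therefore the largest total variation distance between the two posteriors of $\boldsymbol\theta$. Their density ratio is $R/\bar R$, where $\bar R$ is the exact posterior mean of $R$. By convexity, the distance is at most
$$\frac{(R_+-\bar R)(\bar R-R_-)}{\bar R(R_+-R_-)}\le\frac{\sqrt{R_+}-\sqrt{R_-}}{\sqrt{R_+}+\sqrt{R_-}}=\tanh\Bigl(\frac14\log\frac{R_+}{R_-}\Bigr).$$
This is the sharp comparison between total variation and Hilbert's projective metric (Cohen and Fausti, 2023). Equality holds if $\ell$ is supported on the two extreme partitions and weighted so that $\bar R=\sqrt{R_+R_-}$. □

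## 5 Gaussian mixtures

The extremal likelihood in Proposition 3 is a function of the partition. We now show that an ordinary mixture model produces errors of the same order.

Consider the model in Section 6 of Argiento et al. (2016a), in dimension $p\ge2$. The kernel has independent Gaussian coordinates with means $\vartheta_d$ and variances $V_d$. Under $P_0$ the pairs $(\vartheta_d,V_d)$ are independent, with
$$V_d\sim\text{inv-gamma}(a_0,b_0),\qquad\vartheta_d\mid V_d\sim\mathcal N(0,V_d/s_0).$$
The constants $a_0,b_0,s_0>0$ are arbitrary, and a non-zero prior mean is removed by translation.

Let $\Delta_n^*(\varepsilon)$ be the supremum, over all datasets of size at most $n$, of either of the following errors:

- half the $L^1$ distance between the truncated and exact predictive densities;
- the largest difference between the two posterior means of $\int g\,dP$, over 1-Lipschitz $g:\Theta\to[0,1]$.

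The results below hold for both choices. The second is a weak distance between the estimates of the mixing measure, so the lower bound does not depend on the strength of the metric in (4). In both cases $\Delta^*_n\le\Delta_n$.

Put $\alpha=2a_0$. For points $z_i\in(0,\infty)^2$ and a block $I$, let $z_I$ be the coordinatewise maximum of the $z_i$, $i\in I$. We call it the *corner* of $I$. Write $|z|$ for the sum of the two coordinates, and define
$$\operatorname{cost}(\pi)=\sum_{I\in\pi}(\alpha+\#I)\,|z_I|.$$

**Lemma 5.** *Let $G\ge1$ and $m\ge m_0:=\max(2,\lceil10\alpha\rceil)$ be integers. There are $(3G+1)m$ points, not necessarily distinct, for which the cost has exactly two minimizers $A$ and $B$. They have the following properties.*

1. *$A$ has $2G+1$ blocks and $B$ has $G+1$ blocks, all of size $m$, $2m$ or $3m$.*
2. *No corner of $A$ is a corner of $B$.*
3. *Some block $I_0$ of $A$ consists of $m$ copies of one point, and lies in a block of $B$ whose corner has a strictly larger first coordinate.*

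The proof is in the Appendix. The next lemma turns this configuration into data. Reducing a posterior to a combinatorial cost by a scaling limit is in the spirit of Kulis and Jordan (2012).

**Lemma 6.** *Let $A,B$ be as in Lemma 5, with $n'=(3G+1)m\le n$. Let $e_0$ be the exact probability, given $A$, that $\theta_{n'+1}$ equals one of the earlier values. Then*
$$\Delta^*_n(\varepsilon)\ge\frac{e_0}4\,\frac{|R(A)-R(B)|}{R(A)+R(B)}.$$

*Proof.* Take $x_i=(e^{Lz_{i1}},e^{Lz_{i2}},0,\dots,0)$, and multiply the first coordinate by a constant $\gamma>0$ for $i\in I_0$. By conjugacy, a block has marginal likelihood
$$q(I)=c_{\#I}\prod_{d=1}^p\bigl(2b_0+Q_d(I)\bigr)^{-(\alpha+\#I)/2},\qquad Q_d(I)=\sum_{i\in I}x_{id}^2-\frac{(\sum_{i\in I}x_{id})^2}{\#I+s_0},$$
where $c_{\#I}>0$ does not depend on the data. The form $Q_d$ is positive definite. Hence $q(I)\exp\{L(\alpha+\#I)|z_I|\}$ has a finite positive limit as $L\to\infty$.

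The posterior probability of $\pi$ is proportional to the eppf times $\prod_{I\in\pi}q(I)$. Both posteriors therefore concentrate on $\{A,B\}$. The limit for $I_0$ is proportional to $\gamma^{-(\alpha+m)}$. By property 3, the limits for all other blocks of $A$ and $B$ do not involve $\gamma$. So the limiting exact odds of $A$ against $B$ can be any $o\in(0,\infty)$. The truncated odds are then $o\varrho$, with $\varrho=R(A)/R(B)$.

If a new observation $X$ joins block $I$, then $e^{-Lz_{I,d}}X_d$ converges in law to a non-degenerate Student variable, for $d=1,2$. Thus $L^{-1}(\log|X_1|,\log|X_2|)\to z_I$ in probability. If it starts a new block, this vector tends to $(0,0)$.

Consider the event that the vector lies in a small neighbourhood of the corners of $A$. By property 2, its predictive probability tends to $e_0\,o/(1+o)$ in the exact model. In the truncated model it tends to $e_\varepsilon\,o\varrho/(1+o\varrho)$, where $e_\varepsilon$ is the analogue of $e_0$.

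For the second choice of error, use the vector $(2L)^{-1}(\log V_1,\log V_2)$ of $\theta_{n'+1}$, which has the same limits. Let $\mathcal B_L\subset\Theta$ be the corresponding event and take $g=(1-\operatorname{dist}(\cdot,\mathcal B_L))^+$. The variances $V_1,V_2$ diverge on $\mathcal B_L$ and in every existing block, so the posterior means of $\int g\,dP$ have the same two limits.

In either case,
$$\Bigl|e_\varepsilon\frac{o\varrho}{1+o\varrho}-e_0\frac o{1+o}\Bigr|\le\Delta_n^*(\varepsilon)\qquad\text{for every }o>0.$$
Letting $o\to\infty$ gives $|e_\varepsilon-e_0|\le\Delta^*_n(\varepsilon)$. Taking $o=1$ then gives $e_0\,|\varrho/(1+\varrho)-1/2|\le2\Delta^*_n(\varepsilon)$, which is the claim. □

We can now complete the main result.

**Proposition 4.** *Consider the Gaussian mixture above, with $p\ge2$.*

*(i) For the ε-NGG process (1), with $0\le\sigma<1$, there are $c,C,n_0,\varepsilon_0>0$ such that, for all $n\ge n_0$ and $\varepsilon\le\varepsilon_0$,*
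$$c\min\{1,\delta_n(\varepsilon)\}\le\Delta_n^*(\varepsilon)\le\Delta_n(\varepsilon)\le C\min\{1,\delta_n(\varepsilon)\}.$$

*(ii) Assume (1) or (2), and let $\varepsilon\to0$ with $n=n(\varepsilon)$. Then*
$$\Delta_n(\varepsilon)\to0\iff\Delta^*_n(\varepsilon)\to0\iff\frac{\Lambda_\varepsilon}{n^{1/(1-\sigma)}}\to\infty.$$

*Proof.* Taking ratios of the densities in (F1) gives
$$e_0=\frac1{n'}\sum_j\mathbb E_A\frac{U\chi_{n_j+1}(U)}{\chi_{n_j}(U)}.\tag{18}$$

(i) The upper bound is Proposition 2. For the lower bound, suppose first that $\delta=\delta_n(\varepsilon)\le c_1$, with $c_1$ small.

Under (1), formula (18) gives $e_0\ge(1-\sigma)\mathbb E_A[U/(1+U)]\ge c$. The last step uses (10) if $\sigma>0$, and $U\ge_{st}\Gamma_1/\Gamma_\kappa$ if $\sigma=0$. Also $R(A),R(B)\le2$ by Proposition 1. By Lemma 6, it suffices to choose $G$ and $m$ so that $R(A)-R(B)\ge c\delta$.

If $\sigma=0$, take $m=m_0$ and the largest $G$ with $n'\le n$. The law of $U$ is the same under $A$ and $B$, so (8) gives
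$$R(A)-R(B)=G/\Lambda_\varepsilon+O(\varepsilon^c)\ge c\delta.$$

If $\sigma>0$, we may apply (9), because neither partition has singletons. With (11) it gives
$$R(A)-R(B)=M_\varepsilon(\mathbb E_AU-\mathbb E_BU)+\frac{n'-1}{\sigma\Lambda_\varepsilon}\bigl(\mathbb E_BU^{-1}-\mathbb E_AU^{-1}\bigr)+O(a^2+a\varepsilon^{\sigma^2}).$$
By (10), $\mathbb E_\pi U^{\pm1}\sim(\sigma k/\kappa)^{\pm1/\sigma}$ uniformly as $k/\nu\to\infty$. The block counts of $A$ and $B$ have ratio at least $3/2$. Hence there is $K$ such that, whenever $G\ge K\nu$,
$$R(A)-R(B)\ge c\,\varepsilon^{1-\sigma}G^{1/\sigma}+c\,n'\varepsilon^\sigma G^{-1/\sigma}-C\delta(\delta+\varepsilon^{\sigma^2}).$$
For $n\ge n_0$, both of the following choices are admissible.

- Take $m=m_0$ and the largest $G$ with $n'\le n$. The first term is then at least $ca$.
- Take $G=\lceil K\nu\rceil$ and $m=\lfloor n/(3G+1)\rfloor$. Then $n'\ge n/2$, and the second term is at least $cn\nu^{-1/\sigma}\varepsilon^\sigma=cb$.

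The better of the two gives $R(A)-R(B)\ge c\delta$ when $c_1$ is small.

Now choose $\varepsilon_0$ with $\delta_{n_0}(\varepsilon_0)\le c_1$. If $\delta_n(\varepsilon)>c_1$, let $\bar n$ be the largest integer with $\delta_{\bar n}(\varepsilon)\le c_1$. Then $n_0\le\bar n<n$ and $\delta_{\bar n}\ge c\,\delta_{\bar n+1}\ge c\,c_1$. So $\Delta^*_n\ge\Delta^*_{\bar n}\ge c$.

(ii) For $\sigma=0$ this follows from Proposition 2 and part (i), since $\Lambda_\varepsilon\sim\kappa\log(1/\varepsilon)$.

Under (2), the last condition is equivalent to $a\to0$, and it is sufficient by Proposition 3. If it fails, then $a\ge t$ along a subsequence, for some $t\in(0,\infty)$. Take $m=m_0$ and the largest $G$ with $(n')^{1/\sigma}\varepsilon^{1-\sigma}\le t$, so that $n'\le n$. By (17),
$$\log\frac{R(A)}{R(B)}\to t\Bigl(\xi\bigl(\tfrac2{3m},0\bigr)-\xi\bigl(\tfrac1{3m},0\bigr)\Bigr)>0.$$
The block sizes are bounded, and $U\to\infty$ in probability by Lemma 4. So (5), (18) and Fatou's lemma give $\liminf e_0\ge1-\sigma$. By Lemma 6, $\Delta^*_n(\varepsilon)$ does not tend to zero. □

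## 6 Conclusions

We have strengthened the convergence of the ε-NGG prior to a bound on the posterior that holds for every likelihood and every dataset. The order of the bound is optimal jointly in $n$ and ε, for $n$ large and ε small. Its two terms have separate origins: $n^{1/\sigma}\varepsilon^{1-\sigma}$ comes from the discarded jumps, and $n^{\sigma/(1+\sigma)}\varepsilon^\sigma$ from the added jump $J_0$. In the Dirichlet case the added jump dominates, and a uniform guarantee needs ε exponentially small in $n$.

These are worst-case statements with $\sigma$ and $\kappa$ fixed. The least favourable data span many orders of magnitude, so a larger ε may be adequate for typical data. The upper bound applies to univariate mixtures and to bounded data, but we have not determined the sharp order in those settings. The constant in Proposition 3 is proved only for the supremum over all likelihoods.

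## APPENDIX: PROOF OF LEMMA 5

We certify the minimizers by assigning a price to each point, as in the linear programming dual of facility location (Erlenkotter, 1978).

Let $\lambda=\alpha/m\le1/10$, $\eta=5\lambda/(4-2\lambda)$ and $\beta=1+\eta$. Then
$$\eta<1/6,\qquad\lambda(10+4\eta)=8\eta,\qquad7\eta<10\lambda<8\eta.$$
For $0\le g\le G$ put $d_g=5\,\mathbb I\{g<G\}+\beta^{-1}\mathbb I\{g>0\}$, which lies in $(0,6)$. *Row $g$* consists of the sites
$$S_g=\beta^g\Bigl(4-\frac{d_g\eta}{1+\lambda},\,6\Bigr),\qquad E_g=\beta^g(4,6),\qquad O_g=\beta^g(4\beta,6).$$
Place $m$ points at each site except $E_G$ and $O_G$, which stay empty. This uses $(3G+1)m$ points. Give each point the price of its site:
$$y(S_g)=(1+\lambda)|S_g|=\beta^g(10+10\lambda-d_g\eta),$$
$$y(E_g)=\beta^g(10+5\eta),\qquad y(O_g)=\beta^g(10+11\eta).$$
For $g<G$ we have $y(S_g)<\beta^g(10+3\eta)$.

We claim that every block $I$ satisfies
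$$\sum_{i\in I}\bigl(y(z_i)-|z_I|\bigr)\le\alpha|z_I|,\tag{19}$$
with equality exactly when $I$ consists of all the points at one of the sets of sites
$$\{S_g\},\qquad\{E_g,O_g\}\ \ (g<G),\qquad\{O_{g-1},S_g,E_g\}.\tag{20}$$
Here $O_{-1}$ is omitted.

Let $z=z_I$, and let $g$ be the highest row met by $I$. The second coordinate of $z$ is $6\beta^g$, and $z\ge S_g$ coordinatewise. Either $z=O_g$, or $z=E_g$, or the first coordinate of $z$ is less than $4\beta^g$. For an occupied site $s\le z$, call $y(s)-|z|$ its *excess*.

*Lower rows.* Every site $s\le z$ in a row $h<g$ has strictly negative excess, except $O_{g-1}$ when $z=E_g$. There are three types of site to check.

- If $E_h\le z$, then $|z|\ge\beta^h(4+6\beta)=\beta^h(10+6\eta)>y(E_h)$.
- For $S_h$, we have $|z|\ge|S_g|>\beta^g(10-6\eta)>\beta^{g-1}(10+3\eta)>y(S_h)$, using $\eta<1/6$.
- If $O_h\le z$, then $z\ge E_{h+1}$. Unless $z=E_{h+1}$, either $z=O_{h+1}$ or $g\ge h+2$. In both cases $|z|\ge|E_{h+1}|+4\eta\beta^{h+1}$, which exceeds $y(O_h)=|E_{h+1}|+\eta\beta^h$.

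*The three kinds of corner.*

- If the first coordinate of $z$ is less than $4\beta^g$, only $S_g$ can have non-negative excess. That excess is $(1+\lambda)|S_g|-|z|\le\lambda|z|$, with equality only if $z=S_g$.
- If $z=E_g$, the occupied sites among $E_g$ and $O_{g-1}$ have positive excesses with sum $d_g\eta\beta^g$. The excess of $S_g$ is $\beta^g(10\lambda-d_g\eta)>0$. The total is $10\lambda\beta^g=\lambda|z|$.
- If $z=O_g$, then $g<G$ and $S_g$ has negative excess. The excesses of $E_g$ and $O_g$ are $\eta\beta^g$ and $7\eta\beta^g$. Their sum is $8\eta\beta^g=\lambda|z|$.

Each occupied site carries $m$ points, and $m\lambda=\alpha$. This proves (19) and its equality cases.

Summing (19) over the blocks gives $\operatorname{cost}(\pi)\ge\sum_iy(z_i)$, with equality exactly when all blocks are of the form (20). The block containing $S_0$ determines all the others.

- If it is $\{S_0\}$, then $E_0$ must be joined with $O_0$. This forces $\{S_1\}$, and so on. We obtain the partition $A$, with blocks $\{S_g\}$ for $0\le g\le G$ and $\{E_g,O_g\}$ for $0\le g<G$.
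- If it is $\{S_0,E_0\}$, then $O_0$ must be joined with $S_1$ and $E_1$, and so on. We obtain the partition $B$, with blocks $\{O_{g-1},S_g,E_g\}$ for $0\le g\le G$.

The corners of $A$ are the $S_g$ and the occupied $O_g$. Those of $B$ are the $E_g$. Properties 1 and 2 follow, and property 3 holds with $I_0$ the set of points at $S_0$. □
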